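# When the means of a neutral-to-the-right prior are Dirichlet means

Claude

*Autonomous unpublished manuscript*

## Summary

We characterise the neutral-to-the-right priors without drift or fixed discontinuities whose means, conditional on survival to any given time, are all distributed as means of Dirichlet processes of total mass θ. The criterion is a monotonicity condition of order θ on the Lévy measure of the hazard jumps. Under it, the Cifarelli–Regazzini identity holds with a positive parameter measure, whatever the prior guess, and every mean is unimodal if θ ≥ 2. For homogeneous priors whose Lévy measure is a mixture of beta-process Lévy measures, this threshold is also necessary for all means to be unimodal. The representation covers generalised gamma priors, beta-Stacy priors with precision bounded away from zero, and their posteriors under right censoring. It extends to exponential functionals, over any horizon, of real-valued additive processes whose jumps satisfy the analogous condition.

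*Some key words*: Bayesian nonparametrics; Beta-Stacy process; Cifarelli–Regazzini identity; Exponential functional; Neutral-to-the-right prior; Unimodality.

## 1. Introduction

The distribution theory of random means rests largely on one identity. Cifarelli & Regazzini (1990) showed that a generalised Stieltjes transform of the mean of a Dirichlet process is the exponential of a logarithmic potential of its parameter measure. Formulae for the law of the mean follow by inversion (Regazzini et al., 2002). Regazzini et al. (2003) obtained inversion formulae for normalised random measures, and James et al. (2008) showed that the means of a two-parameter Poisson–Dirichlet process with positive concentration are themselves Dirichlet means.

The neutral-to-the-right priors of Doksum (1974), which are conjugate under right censoring, have no comparable theory. Epifani et al. (2003) identified their means with exponential functionals of increasing additive processes and computed the moments, but had to approximate the density numerically. Much has since been learned about exponential functionals of Lévy processes, including unimodality for certain classes (Pardo et al., 2012). The main tools require stationary increments and an infinite or exponential horizon, and even a fixed horizon is considerably harder; see the survey by Minchev & Savov (2025). They therefore say little about a general prior guess or a posterior distribution.

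We show that the Dirichlet theory applies, exactly, to a large class of neutral-to-the-right priors, and we identify that class. A monotonicity condition of order θ on the Lévy measure makes every mean a Dirichlet mean of total mass θ. Without fixed discontinuities, the condition is also necessary for this to hold conditionally on survival to every time. For example, all means of a generalised gamma prior with rate τ are Dirichlet means of mass τ, and they are all unimodal if and only if τ ≥ 2. Under such a prior or a beta-Stacy prior, the posterior law of a restricted mean lifetime is unimodal whenever two subjects are observed beyond the horizon.

The closest earlier results concern products of independent variables. Bondesson (2015) proved that generalised gamma convolutions are closed under multiplication; see also Behme & Bondesson (2017). Nondegenerate laws in that class have unbounded support, so they cannot describe a random survival probability. In geometric function theory, Ruscheweyh et al. (2009) and Ruscheweyh & Salinas (2009), building on Ruscheweyh (1977), showed that the classes of universally prestarlike functions are nested and closed under the Hadamard product. These functions can be recognised as the generating functions of the moments of Dirichlet means on [0, 1]. With that translation, their work yields the nesting in Lemma 1 below and another route, for monotone integrands, to the direct half of Theorem 1.

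Our proof is probabilistic and does not use those theorems. It covers arbitrary integrands and constructs the parameter measure from the spectra of random matrices. Rank-one perturbations with Dirichlet weights are familiar in random matrix theory (Forrester & Rains, 2005), and the scaling is the high-temperature regime of Mergny & Potters (2022) and Benaych-Georges et al. (2022).

Section 2 fixes the setting and § 3 contains the main results. Two families of priors and their posteriors are treated in § 4, and computation in § 5. All proofs are in the Appendix.

## 2. Neutral-to-the-right priors and Dirichlet means

Let $F(t)=1-e^{-\xi_t}$, where $\xi$ is a finite, increasing, right-continuous process with independent increments, $\xi_0=0$ and $\xi_t\to\infty$. Time may equally run over a bounded interval. We assume that, for $s<t$ and $z\ge0$,

$$E\{e^{-z(\xi_t-\xi_s)}\}=\exp\Big\{-\int_0^\infty(1-e^{-zy})\,\nu_{s,t}(dy)\Big\}.\tag{1}$$

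This covers every increasing additive process without drift. It also allows fixed jumps whose laws are infinitely divisible without drift. The prior is *homogeneous* if $\nu_{s,t}=\{\gamma(t)-\gamma(s)\}\nu$, with $\gamma$ continuous and increasing from $0$ to $\infty$. The function $\gamma$ encodes the prior guess.

A jump $y$ of $\xi$ is a jump $v=1-e^{-y}$ of the cumulative hazard. Let $\rho_{s,t}$ be the image of $\nu_{s,t}$ under this map, so that $\int v\,\rho_{s,t}(dv)<\infty$. Write $F_s$ for $F$ conditioned on $(s,\infty)$. A *mean* of $F_s$ is a variable $\int g\,dF_s$, where $g$ is any real Borel function with $\int|g|\,dF_s<\infty$ almost surely. The choices $g(t)=t$ and $g(t)=t\wedge T$ give the expected lifetime and the restricted mean lifetime.

Let $\alpha$ be a measure on $\mathbb R$ of total mass $\theta\in(0,\infty)$ with $\int\log(1+|x|)\,\alpha(dx)<\infty$. The Dirichlet process with parameter $\alpha$ then has a finite mean $M_\alpha$ (Feigin & Tweedie, 1989). The Cifarelli–Regazzini identity states that

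$$E(1-itM_\alpha)^{-\theta}=\varphi_\alpha(t):=\exp\Big\{-\int\log(1-itx)\,\alpha(dx)\Big\}\qquad(t\in\mathbb R).\tag{2}$$

All logarithms and powers are principal. The left side is the characteristic function of $G_\theta M_\alpha$, where $G_\theta$ is an independent standard gamma variable with shape $\theta$. For fixed $\theta$, this transform determines the law of the mean and the measure $\alpha$; see Lijoi & Regazzini (2004). The support of $M_\alpha$ is the closed convex hull of that of $\alpha$.

We write $M\in\mathcal D_\theta$ if $M$ is distributed as $M_\alpha$ for some $\alpha$ of mass $\theta$, and call $\alpha$ the *parameter* of $M$.

**Lemma 1.** *The class $\mathcal D_\theta$ is closed under affine maps and convergence in distribution, and $\mathcal D_\theta\subset\mathcal D_{\theta'}$ for $0<\theta'<\theta$.*

## 3. Main results

### 3·1. The representation theorem

For $u\le1$, $u\ne0$, define

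$$\kappa_{\theta,u}(dv)=|v|^{-1}(1-v/u)^{\theta-1}\,\mathbb I(0<v/u<1)\,dv.$$

Thus $\kappa_{\theta,1}$ is the Lévy measure of a beta process with concentration $\theta$, and $\kappa_{\theta,u}$ is its image under multiplication by $u$. We say that a measure $\rho$ on $(0,1)$ is *of order* $\theta$ if

$$\rho=\int_{(0,1]}\kappa_{\theta,u}\,\lambda(du)\tag{3}$$

for some positive measure $\lambda$. Write $\rho(dv)=v^{-1}k(v)\,dv$ and extend $k$ by zero beyond $1$. Then (3) is the representation of multiply monotone functions of Williamson (1956). Order 1 means that $k$ is nonincreasing, and order 2 that $k$ is convex on $(0,\infty)$.

Let $B_{a,b}$ denote a beta variable. The measure $v\,\kappa_{\theta,u}(dv)$, for $u>0$, is $u/\theta$ times the law of $uB_{1,\theta}$. Since $B_{1,\theta}$ is distributed as the independent product $B_{1,\theta'}B_{1+\theta',\theta-\theta'}$, order $\theta$ implies order $\theta'$ for every $\theta'<\theta$.

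**Theorem 1.** *Let $F$ satisfy* (1) *and let $\theta>0$.*

(i) *If $\rho_{s,t}$ is of order $\theta$ for all $s<t$, then every mean of every $F_s$ belongs to $\mathcal D_\theta$.*

(ii) *Conversely, suppose that $\xi$ has no fixed discontinuities and that $F_s(t)\in\mathcal D_\theta$ for all $s<t$. Then every $\rho_{s,t}$ is of order $\theta$.*

*In particular, all means of a homogeneous prior belong to $\mathcal D_\theta$ if and only if the image of $\nu$ under $y\mapsto1-e^{-y}$ is of order $\theta$.*

For any bounded variable, (2) can be solved formally for the moments of $\alpha$. The content of part (i) is that they are the moments of a positive measure.

*Remark* 1. The proof gives a local version. If $\rho_{s,t}$ is of order $\theta$ for $s<t\le T$, and $\int g\,dF_T\in\mathcal D_\theta$, then the mean $\int g\,dF$ belongs to $\mathcal D_\theta$. The second hypothesis is automatic when $g$ is constant on $(T,\infty)$.

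### 3·2. Construction of the parameter

If $g$ equals $c$ on $(s,t]$, then

$$\int g\,dF_s=c+e^{-(\xi_t-\xi_s)}\Big(\int g\,dF_t-c\Big),\tag{4}$$

and the two factors of the product are independent. We must therefore understand how the parameter changes under multiplication by an independent factor. The elementary factors $A_{a,u}$, for $a>0$, are the positive variables defined by

$$E(A_{a,u}^{is})=\exp\Big[a\int\{(1-v)^{is}-1\}\,\kappa_{\theta,u}(dv)\Big]\qquad(s\in\mathbb R).$$

Fix $N\ge2$ and put $\varepsilon=\theta/N$. Define a Markov chain on $\mathbb R^N$ as follows. Given $x$, draw $(D_1,\ldots,D_N)$ from the Dirichlet distribution with all parameters equal to $\varepsilon$, and set $p=(D_1^{1/2},\ldots,D_N^{1/2})^{\mathrm T}$. The next state is the ordered vector of eigenvalues of

$$(\mathrm{Id}-u\,pp^{\mathrm T})^{1/2}\,\mathrm{diag}(x)\,(\mathrm{Id}-u\,pp^{\mathrm T})^{1/2}.\tag{5}$$

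**Proposition 1.** *Let $a>0$, $u\le1$ and $u\neq0$. For each $N$, start the chain from a point $x^{(0)}\in[-L,L]^N$, in such a way that $\varepsilon\sum_j\delta_{x^{(0)}_j}\to\alpha$ weakly as $N\to\infty$. Let $K=\lfloor a/\varepsilon\rfloor$. Then the independent product $A_{a,u}M_\alpha$ belongs to $\mathcal D_\theta$, and $\varepsilon\sum_j\delta_{x^{(K)}_j}$ converges weakly, in probability, to its parameter.*

For finite $N$, each step expresses the product of a Dirichlet mean and $1-uB_{\varepsilon,\theta-\varepsilon}$ as a mixture of Dirichlet means. As $N$ grows, the mixture obtained after $K$ steps concentrates on a single parameter.

### 3·3. Unimodality

A law is unimodal if its distribution function is convex to the left of some point and concave to the right. Weak limits of unimodal laws are unimodal. The following property of Dirichlet means extends a classical one of B-splines (Curry & Schoenberg, 1966).

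**Proposition 2.** *Let $M\in\mathcal D_\theta$ with $\theta\ge2$. Then $M$ is unimodal. Moreover, let $f_\eta$ be the convolution of its law with a centred Cauchy density of scale $\eta>0$. For each integer $n$ with $1\le n\le\theta-1$, the derivative $f_\eta^{(n)}$ changes sign exactly $n$ times.*

The commonly used homogeneous priors have Lévy measures of the form

$$\nu(dy)=\frac{1}{1-e^{-y}}\Big\{\int_{(0,\infty)}e^{-by}\,\omega(db)\Big\}dy,\tag{6}$$

for a nonzero positive measure $\omega$. On the hazard scale, (6) is the mixture $\int\kappa_{b,1}\,\omega(db)$.

**Theorem 2.** *Let $F$ satisfy* (1).

(i) *If every $\rho_{s,t}$ is of order 2, then every mean of $F$ is unimodal.*

(ii) *If $F$ is homogeneous and all its means are unimodal, then $\int_1^\infty e^{qy}\,\nu(dy)<\infty$ for every $q<2$.*

(iii) *Let $F$ be homogeneous with Lévy measure* (6), *and let $\tau$ be the infimum of the support of $\omega$. All means of $F$ belong to $\mathcal D_\theta$ if and only if $\theta\le\tau$. All means of $F$ are unimodal if and only if $\tau\ge2$.*

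The proof of (ii) uses integrands that are not monotone. We do not determine the threshold for monotone integrands alone.

### 3·4. Exponential functionals of real-valued additive processes

Negative values of $u$ in Proposition 1 correspond to negative jumps of $\xi$. This gives a result with no monotonicity assumption on the paths.

**Theorem 3.** *Let $\xi$ be a real-valued additive process with arbitrary drift and Gaussian part. Suppose that, for all $s<t$, the image under $y\mapsto1-e^{-y}$ of the Lévy measure of $\xi_t-\xi_s$ is $\int\kappa_{\theta,u}\,\lambda_{s,t}(du)$, for a positive measure $\lambda_{s,t}$ on $(-\infty,1]\setminus\{0\}$. Let $\mu$ be a locally finite measure on $[0,\infty)$. If $\int e^{-\xi_t}\mu(dt)$ is almost surely finite, then it belongs to $\mathcal D_\theta$, and it is unimodal when $\theta\ge2$.*

*The hypothesis on the jumps holds for a Lévy process with Lévy density $c_\pm e^{-\tau_\pm|y|}|y|^{-1-\sigma_\pm}$ on $\pm y>0$, where $c_\pm\ge0$, $0\le\sigma_\pm<2$, $\tau_->0$ and $\tau_+\ge\theta$.*

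Thus, if $e^{-\xi}$ is a variance gamma or tempered stable price process of this form with $\tau_+\ge2$, its average over any finite horizon is unimodal, whether sampling is discrete or continuous.

## 4. Examples

### 4·1. The generalised gamma prior

Consider finitely many exact or right-censored observations, with no tie between an exact and a censored value. Let $Y(t)$ be the number of observations exceeding $t$. The posterior is again neutral to the right (Ferguson & Phadia, 1979). Its Lévy density at time $t$ is the prior one multiplied by $e^{-Y(t)y}$. At a time $t$ with $d$ exact observations there is also a fixed jump, whose density is proportional to $(1-e^{-y})^de^{-Y(t)y}$ times the prior Lévy density.

The generalised gamma prior of Epifani et al. (2003) is homogeneous, with

$$\nu(dy)=\{\Gamma(1-\sigma)\}^{-1}e^{-\tau y}y^{-1-\sigma}\,dy\qquad(0\le\sigma<1,\ \tau>0).$$

The function $(1-e^{-y})y^{-1-\sigma}=y^{-\sigma}\int_0^1e^{-by}\,db$ is completely monotone. Hence $\nu$ has the form (6), and the support of $\omega$ starts at $\tau$.

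**Proposition 3.** *For a generalised gamma prior with any $\gamma$ and $\sigma$, every prior or posterior mean belongs to $\mathcal D_\tau$. All prior means are unimodal if and only if $\tau\ge2$. If $g$ is constant on $(T,\infty)$, the posterior law of the mean $\int g\,dF$ belongs to $\mathcal D_{\tau+Y(T)}$.*

### 4·2. The beta-Stacy process

The beta-Stacy process of Walker & Muliere (1997) has

$$\nu_{s,t}(dy)=\frac1{1-e^{-y}}\int_s^te^{-\beta(r)y}\,\gamma(dr)\,dy,$$

where we take the measure $\gamma$ to be diffuse and the precision $\beta$ to be positive and piecewise continuous. When $\gamma$ is finite and $\beta(t)=\gamma(t,\infty)$, it is the Dirichlet process with parameter $\gamma$.

**Proposition 4.** *Let $F$ be such a beta-Stacy process.*

(i) *If $\beta\ge\theta>0$, every prior or posterior mean belongs to $\mathcal D_\theta$.*

(ii) *If $g$ is constant on $(T,\infty)$ and $\theta=\inf_{t\le T}\beta(t)+Y(T)$ is positive, the posterior law of the mean $\int g\,dF$ belongs to $\mathcal D_\theta$.*

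(iii) *Let the prior be Dirichlet, and let $g$ be constant on $(T,\infty)$, where $T\le\infty$. Let $c$ be the last censoring time not exceeding $T$, or zero if there is none. Then the posterior law of the mean $\int g\,dF$ belongs to $\mathcal D_\theta$ with $\theta=\gamma(c,\infty)+Y(c)$.*

Censoring takes the posterior process out of the Dirichlet family, but by (iii) each of its means remains a Dirichlet mean. For both families of priors, $Y(T)\ge2$ makes the posterior law of the restricted mean unimodal, whatever the prior parameters.

## 5. Computing the distribution

### 5·1. From moments to the law

Let $M\in\mathcal D_\theta$ be bounded and nondegenerate. Its distribution function is given by the inversion formula for Dirichlet means (Regazzini et al., 2002):

$$\mathrm{pr}(M\le x)=\frac12-\frac1\pi\int_0^\infty\frac1t\,\mathrm{Im}\exp\Big[-\int\log\{1-it(y-x)\}\,\alpha(dy)\Big]dt.$$

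We do not have $\alpha$ in closed form in general, but its moments are explicit. Put $p_n=\int x^n\alpha(dx)$ and $h_n=(\theta)_nE(M^n)/n!$, where $(\theta)_n$ is the rising factorial. Expanding (2) gives

$$nh_n=\sum_{j=1}^np_jh_{n-j}\qquad(n\ge1).\tag{7}$$

The moment formulae of Epifani et al. (2003) therefore determine the $p_n$ recursively.

Since $\alpha$ is positive, Gaussian quadrature provides a positive measure $\alpha_r$ with at most $r$ atoms and the same moments $p_0,\ldots,p_{2r-1}$. By (7), the finite Dirichlet average $M_{\alpha_r}$ reproduces the first $2r-1$ moments of $M$. It takes values in the support of $M$, and so converges to $M$ in distribution. When $\theta\ge2$, every one of these approximations is unimodal.

### 5·2. An example from survival analysis

Epifani et al. (2003) analysed the data of Kaplan & Meier (1958), with deaths at 0·8, 3·1, 5·4 and 9·2 months and censoring at 1·0, 2·7, 7·0 and 12·1 months. Their prior is Dirichlet with mass one, centred on an exponential law with rate 0·1 truncated at 100.

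For any horizon $T$ below 12·1, Proposition 4(iii) applies with $c\le7$, so that $\theta\ge2+\gamma(7,\infty)\approx2{\cdot}50$. The exact posterior law of the restricted mean is therefore unimodal at every such horizon. For the unrestricted mean, $\theta\approx0{\cdot}30$. The representation still holds, but Proposition 2 does not apply.

## Appendix

### Proofs

We begin with a continuity result.

**Lemma A1.** *Let $M$ be a real random variable, and let $\alpha_n$ be measures with finite logarithmic moments whose masses tend to $\theta\in(0,\infty)$. If $\varphi_{\alpha_n}(t)\to E(1-itM)^{-\theta}$ for almost every $t$, then $M\in\mathcal D_\theta$ and $\alpha_n$ converges weakly to its parameter.*

*Proof.* The functions $\varphi_{\alpha_n}$ and their limit $\varphi$ are characteristic functions. By Parseval's formula, convergence almost everywhere implies weak convergence of the corresponding laws, and hence convergence for every $t$. For $t\neq0$,

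$$\int_{|x|\ge t^{-2}}\log(1+|x|)\,\alpha_n(dx)\le\int\log(1+t^2x^2)\,\alpha_n(dx)=-2\log|\varphi_{\alpha_n}(t)|.$$

Let $n\to\infty$ and then $t\to0$. It follows that $(\alpha_n)$ is tight and integrates $\log(1+|x|)$ uniformly. Every weak limit point $\alpha$ thus has mass $\theta$, a finite logarithmic moment and $\varphi_\alpha=\varphi$. The uniqueness statements following (2) complete the proof. □

*Proof of Proposition* 1. For $x\in\mathbb R^N$ put $H_x(s)=\prod_j(1-isx_j)^{-\varepsilon}$. This is the transform (2) of the measure $\varepsilon\sum_j\delta_{x_j}$.

*Step* 1: *an exact identity.* Let $x'$ be the state following $x$. The matrix (5) has the same eigenvalues as $(\mathrm{Id}-upp^{\mathrm T})\,\mathrm{diag}(x)$. The determinant formula for a rank-one perturbation gives

$$\frac{\prod_j(1-isx'_j)}{\prod_j(1-isx_j)}=R(s):=\sum_jD_jr_j,\qquad r_j=1-u+\frac{u}{1-isx_j}.$$

Each $r_j$ has positive real part. By continuity in $s$, therefore,

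$$H_{x'}(s)=H_x(s)R(s)^{-\varepsilon}.\tag{A1}$$

If $D$ is a Dirichlet vector with parameters $a_j$ summing to $\theta$, and $\mathrm{Re}\,z_j>0$, then

$$E\Big(\sum_jD_jz_j\Big)^{-\theta}=\prod_jz_j^{-a_j}.\tag{A2}$$

This is the finite form of (2). Let $B$ be an independent $B_{\varepsilon,\theta-\varepsilon}$ variable. Applying (A2) first to $(B,1-B)$ and then to $D$ yields

$$E(R^{-\varepsilon})=E(1-B+BR)^{-\theta}=E\prod_j(1-B+Br_j)^{-\varepsilon}.$$

Put $W=1-uB$. Then $(1-isx_j)(1-B+Br_j)=1-isWx_j$, and both factors on the left have positive real part. Hence

$$E\{H_{x'}(s)\}=E\{H_x(sW)\}.\tag{A3}$$

*Step* 2: *the size of one step.* Fix $t$. If $0<u\le1$, then $\mathrm{Id}-upp^{\mathrm T}$ is a contraction, so the chain stays in $[-L,L]^N$, and $0<W\le1$. For $|s|\le|t|$ we have $\mathrm{Re}\,R(s)\ge(1+t^2L^2)^{-1}$ and $|R(s)|\le1$. If $u<0$, then $\mathrm{Re}\,R(s)\ge1$ and $|R(s)|\le1+|u|$ for all $s$ and $x$.

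In both cases $|\log R(s)|$ is bounded, uniformly in $N$ and in the state, whenever $s$ is $t$ times a product of values of $W$. Since $|H_x|\le1$, equation (A1) gives, for such $s$,

$$|H_{x'}(s)-H_x(s)|\le C\varepsilon,\tag{A4}$$

where $C$ depends only on $t$, $L$, $u$ and $\theta$.

*Step* 3: *concentration.* Let $\pi_j$ be the law of a product of $j$ independent copies of $W$, and put

$$Z_k=\int H_{x^{(k)}}(tw)\,\pi_{K-k}(dw)\qquad(0\le k\le K).$$

By (A3), $(Z_k)$ is a martingale. By (A4), $Z_{k+1}$ lies within $C\varepsilon$ of $\int H_{x^{(k)}}(tw)\,\pi_{K-k-1}(dw)$, which is known at step $k$. Its conditional variance is therefore at most $C^2\varepsilon^2$. Since $Z_K=H_{x^{(K)}}(t)$,

$$E|H_{x^{(K)}}(t)-Z_0|^2\le KC^2\varepsilon^2\le aC^2\varepsilon.\tag{A5}$$

*Step* 4: *the limit.* The normalising constant of the density of $B$ is asymptotic to $\varepsilon$. By dominated convergence,

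$$E(W^{is})=1+\varepsilon\int_0^1\{(1-ub)^{is}-1\}\,b^{-1}(1-b)^{\theta-1}\,db+o(\varepsilon).$$

Thus $\pi_K$ converges weakly to the law of $A_{a,u}$. Also $H_{x^{(0)}}\to\varphi_\alpha$ locally uniformly. Hence

$$Z_0\to\varphi(t):=E(1-itA_{a,u}M_\alpha)^{-\theta}.$$

By (A5) and dominated convergence,

$$E\int|H_{x^{(K)}}(t)-\varphi(t)|^2e^{-t^2}dt\to0.$$

Every subsequence has a further subsequence along which these expectations are summable. Along it, almost surely, $H_{x^{(K)}}(t)\to\varphi(t)$ for almost every $t$. Lemma A1 gives both assertions. □

*Proof of Lemma* 1. An affine map acts on a Dirichlet mean by acting on its parameter. Closure under convergence in distribution follows from Lemma A1. Truncating the integrand shows that each member of $\mathcal D_\theta$ is a limit of bounded members. It therefore suffices to prove the inclusion for $M_\alpha$ with $\alpha$ supported in $[-L,L]$.

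Start the chain as in Proposition 1, with $u=1$. Each matrix (5) now has a zero eigenvalue. Discard it, which does not change $H$, and continue in one dimension fewer with the same $\varepsilon$. In dimension $n\ge2$, Step 1 applies with $n\varepsilon$ in place of $\theta$, so (A3) holds with $W=B_{(n-1)\varepsilon,\varepsilon}$. The bound (A4) is unchanged.

Stop in dimension $N'=\lfloor\theta'/\varepsilon\rfloor$. The product of the successive independent factors $W$ is a $B_{N'\varepsilon,\theta-N'\varepsilon}$ variable, and its product with $G_\theta$ is distributed as $G_{N'\varepsilon}$. Form the martingale of Step 3 with these factors. Its initial value tends to $E(1-itM_\alpha)^{-\theta'}$, and its variance is at most $NC^2\varepsilon^2\to0$. The final measures have mass $N'\varepsilon\to\theta'$. The subsequence argument of Step 4 and Lemma A1 give $M_\alpha\in\mathcal D_{\theta'}$. □

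*Proof of Theorem* 1 *and Remark* 1. (i) Call a nonnegative variable $A$ a *multiplier* if $AM\in\mathcal D_\theta$ for every independent $M\in\mathcal D_\theta$. Positive constants are multipliers, as are independent products of multipliers. By Lemma 1, so are limits in distribution of multipliers. Proposition 1 and truncation show that each $A_{a,u}$ is a multiplier.

Let $A=e^{-(\xi_t-\xi_s)}$, with $\rho_{s,t}$ given by (3). The measure $u\lambda(du)$ is finite, and

$$E(A^n)=\exp\Big[-\int\Big\{\int_0^1\frac{1-(1-ub)^n}{ub}(1-b)^{\theta-1}db\Big\}\,u\lambda(du)\Big].$$

The expression in braces is a polynomial in $u$. Approximate $u\lambda(du)$ weakly by finitely supported measures on $(0,1]$. The corresponding variables are finite independent products of factors $A_{a,u}$. They take values in $[0,1]$, and their moments converge to those of $A$. Hence $A$ is a multiplier.

Assume the hypotheses of Remark 1. If $g$ is a step function on $(0,T]$, backward induction in (4) gives $\int g\,dF\in\mathcal D_\theta$. If $g$ is bounded on $(0,T]$, approximate it there by step functions in $L^1$ of the measure $E(F)$. The means then converge in probability. General $g$ follows by truncation on $(0,T]$. This proves Remark 1.

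For part (i), apply the remark to $g\mathbb I_{(0,T]}$ and let $T\to\infty$. The same argument applies to each $F_s$.

(ii) Fix $s<t$ and write $\rho=\rho_{s,t}$. There are no fixed discontinuities, so we can split $(s,t]$ into $r$ intervals $(t_{j-1},t_j]$ whose measures $\rho_j=\rho_{t_{j-1},t_j}$ all satisfy

$$\int v\,\rho_j(dv)=\delta:=r^{-1}\int v\,\rho(dv).$$

Put $V_j=F_{t_{j-1}}(t_j)$. By (1), for each fixed integer $k\geq0$,

$$E(1-V_j)^k=1-\int\{1-(1-v)^k\}\,\rho_j(dv)+O(\delta^2),$$

uniformly in $j$. The binomial formula gives $E(V_j^n)=\int v^n\rho_j(dv)+O(\delta^2)$ for $n\ge1$.

The parameter $\alpha_j$ of $V_j$ is supported in $[0,1]$. Its moments of order one or more are thus at most $\theta E(V_j)\le\theta\delta$. By (7),

$$\int u^n\alpha_j(du)=\frac{(\theta)_n}{(n-1)!}\int v^n\rho_j(dv)+O(\delta^2).$$

Sum over $j$ and let $r\to\infty$. The positive measures $u\sum_j\alpha_j(du)$ converge weakly to a measure $m$ on $[0,1]$ with

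$$\int u^{n-1}m(du)=\frac{(\theta)_n}{(n-1)!}\int v^n\rho(dv)\qquad(n\ge1).$$

Now $E(B_{1,\theta}^{n-1})=\theta(n-1)!/(\theta)_n$. Comparison of moments on $[0,1]$ shows that

$$v\,\rho(dv)=\theta^{-1}\int\mathrm{pr}(uB_{1,\theta}\in dv)\,m(du).$$

The left side has no atom at zero, so $m(\{0\})=0$. This is (3) with $\lambda(du)=u^{-1}m(du)$.

For a homogeneous prior, $F_s(t)$ is distributed as $F(t')$, where $\gamma(t')=\gamma(t)-\gamma(s)$. Since $F(t')$ is a mean of $F$, the last assertion follows. □

*Proof of Proposition* 2. By Lemma 1, $M$ has a parameter $\alpha$ of mass $n+1$. Put $z=x+i\eta$. Applying (2) to $M-x$ at $t=-1/\eta$ gives

$$E(z-M)^{-n-1}=\exp\Big\{-\int\log(z-y)\,\alpha(dy)\Big\}.$$

Since $f_\eta(x)=-\pi^{-1}\mathrm{Im}\,E(z-M)^{-1}$, differentiation yields

$$f_\eta^{(n)}(x)=\frac{(-1)^nn!}{\pi}\exp\Big\{-\int\log|z-y|\,\alpha(dy)\Big\}\sin\Big\{\int\arg(z-y)\,\alpha(dy)\Big\}.$$

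As $x$ increases, the argument of the sine decreases strictly from $(n+1)\pi$ to $0$. There are therefore exactly $n$ changes of sign. For $n=1$ this says that $f_\eta$ is unimodal. Letting $\eta\to0$ shows that $M$ is unimodal. □

*Proof of Theorem* 2. Part (i) follows from Theorem 1 and Proposition 2.

(ii) Let $\zeta$ be the driftless subordinator with Lévy measure $\nu$, and let $I=\int_0^\infty e^{-\zeta_r}dr$. We use two published facts. First, $I$ has a density $f$ that is infinitely differentiable on $(0,\infty)$ (Patie & Savov, 2018, § 2). Secondly, with $\bar\nu(y)=\nu(y,\infty)$,

$$f(x)=\int_x^\infty\bar\nu\{\log(y/x)\}f(y)\,dy$$

for almost every $x>0$ (Carmona et al., 1997; Pardo et al., 2013).

Take $g=0$ on $(0,s]$ and $g(t)=\gamma(t)-\gamma(s)-c$ for $t>s$. The resulting mean is distributed as the independent product $e^{-\xi_s}(I-c)$. By hypothesis, this product is unimodal for all $s\ge0$ and real $c$. In particular $I$ is unimodal.

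If $f$ were nonincreasing, the integral equation would give

$$f(x)\le xf(x)\int_0^1\bar\nu(y)e^y\,dy+\int_{ex}^\infty\bar\nu\{\log(y/x)\}f(y)\,dy.$$

The last integral tends to zero with $x$, so $f(0+)=0$, which is impossible. Hence the smallest mode $x_*$ of $I$ is positive.

Let $C$ be a Lipschitz constant for $f$ on $[x_*/2,x_*]$. Choose $L>x_*$ so large that

$$b:=\mathrm{pr}(x_*<I\le L)-\mathrm{pr}(I>L)>0.$$

Fix $q\in(0,2)$, and choose $\delta\in(0,x_*/2)$ so small that

$$\frac{2CL^q\delta^{2-q}}{b(2-q)}\le\frac12.\tag{A6}$$

Put $X=I-x_*+\delta$ and, for $u>0$,

$$\psi(u)=\mathrm{pr}(u<X\le2u)-\mathrm{pr}(0<X\le u)=\int_0^u\{f_X(x+u)-f_X(x)\}\,dx.$$

The density $f_X$ has Lipschitz constant $C$ on $[0,\delta]$ and is nonincreasing beyond $\delta$. Hence $\psi(u)\le C(u\wedge\delta)^2$. Also $\psi(u)\le-b$ for $u\ge L$. Thus

$$\psi(u)\le C(u\wedge\delta)^2-b\,\mathbb I(u\ge L).\tag{A7}$$

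As $\gamma(s)\downarrow0$, the product $e^{-\xi_s}X$ converges in distribution to $X$, whose smallest mode is $\delta$. If these products all had a mode below $\delta/2$, the distribution function of $X$ would be concave on $(\delta/2,\infty)$, a contradiction. So there is an $s$ with $\gamma(s)>0$ such that, for $A=e^{-\xi_s}$, the distribution function of $AX$ is convex on $(-\infty,\delta/2)$. Consequently

$$E\{\psi(\eta/A)\}=\mathrm{pr}(\eta<AX\le2\eta)-\mathrm{pr}(0<AX\le\eta)\ge0\qquad(0<\eta<\delta/4).$$

Let $\Phi(x)=\mathrm{pr}(A\le x)$. Taking $\eta=Lx$ and using (A7), we obtain

$$b\,\Phi(x)\le2C\int_0^\delta u\,\Phi(Lx/u)\,du\qquad\{0<x<x_0:=\delta/(4L)\}.$$

Put $Q(x)=\sup_{y\ge x}y^{-q}\Phi(y)$, which is finite and nonincreasing. Since $Lx/u\ge x$ in the integral, (A6) gives $x^{-q}\Phi(x)\le Q(x)/2$ for $x<x_0$. Hence $Q(x)\le\max\{x_0^{-q},Q(x)/2\}$, and so $Q(x)\le x_0^{-q}$ for all $x>0$.

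Thus $\Phi(x)=O(x^q)$, and $E(e^{q'\xi_s})<\infty$ for $q'<q$. By Sato (1999, Theorem 25.3), $\int_1^\infty e^{q'y}\nu(dy)<\infty$. Since $q<2$ was arbitrary, (ii) follows.

(iii) If $\theta\le\tau$, each $\kappa_{b,1}$ in the mixture is of order $b\ge\theta$, so the mixture is of order $\theta$. This gives both sufficiency statements.

For the converses, observe that $\int_1^\infty e^{qy}\nu(dy)=\infty$ when $q>\tau$. By (ii), unimodality of all means therefore forces $\tau\ge2$. If all means belong to $\mathcal D_\theta$, then Theorem 1 gives (3) for the image $\rho$ of $\nu$. For $\delta<1/2$ this implies

$$\rho(1-\delta,1)\le2\theta^{-1}\lambda(1/2,1]\,\delta^\theta.$$

The exponential moments of $\nu$ on $(1,\infty)$ are then finite for all $q<\theta$, whence $\theta\le\tau$. □

*Proof of Theorem* 3. We first show that $e^{-(\xi_t-\xi_s)}$ is a multiplier, in the sense of the proof of Theorem 1.

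The mass $\kappa_{\theta,u}\{|v|>|u|/2\}$ is positive and does not depend on $u$. Hence $\lambda_{s,t}$ is finite on $U_n=\{u\le1:1/n\le|u|\le n\}$. The exponent defining $A_{1,u}$ is continuous in $u$. Approximating the restriction of $\lambda_{s,t}$ to $U_n$ by finitely supported measures therefore shows that this restriction defines a multiplier. As $n\to\infty$, the associated Lévy measures increase to that of $\xi_t-\xi_s$. After centring, the corresponding infinitely divisible laws converge to its jump part. Centring and drift contribute only positive constant factors.

For a Gaussian part of variance $\sigma^2$, take $a=\sigma^2\theta(\theta+1)/u^2$ and let $u\downarrow0$. The jumps of $-\log A_{a,u}$ tend uniformly to zero and its variance tends to $\sigma^2$. After centring it converges to the required normal law. Hence $e^{-(\xi_t-\xi_s)}$ is a multiplier.

For $0=t_0<\dots<t_r$ and $A_j=\exp\{-(\xi_{t_j}-\xi_{t_{j-1}})\}$, it follows that

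$$\sum_{j=0}^rw_je^{-\xi_{t_j}}=w_0+A_1\{w_1+A_2(w_2+\cdots+A_rw_r)\}\in\mathcal D_\theta.$$

Take $w_0=\mu(\{0\})$ and $w_j=\mu(t_{j-1},t_j]$. The paths are right-continuous and locally bounded, so these sums converge to the integral over $[0,T]$ as a partition of that interval is refined. Let $T\to\infty$, and apply Lemma 1 and Proposition 2.

For the last assertion, the function $(1-e^{-x})x^{-1-\sigma}$ is completely monotone for every $\sigma\ge0$. With $x=|y|$, each half of the Lévy measure is thus a mixture of the measures $e^{-bx}(1-e^{-x})^{-1}dx$, over $b\ge\tau_\pm$. On the positive side, such a measure has image $\kappa_{b,1}$, which is of order $\theta$. On the negative side, with $w=-v=e^x-1$, its image is $(1+w)^{-b}w^{-1}dw$. The function $(1+w)^{-b}$ is a mixture of exponentials $e^{-cw}$, and

$$e^{-cw}=\frac{c^\theta}{\Gamma(\theta)}\int_w^\infty(1-w/r)^{\theta-1}r^{\theta-1}e^{-cr}\,dr.$$

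The image is therefore a mixture of the measures $\kappa_{\theta,-r}$ with $r>0$. □

*Proof of Proposition* 3. The statements about the prior follow from Theorem 2(iii). At time $t$, the continuous part of the posterior has a generalised gamma Lévy density with rate $b=\tau+Y(t)$. On the hazard scale it is of order $b$.

Consider the fixed jump $J$ at a time $t$ with $d$ exact observations. Let $V=\sum_{j=0}^djD_j$, where $D$ is uniform on the simplex. The Hermite–Genocchi formula for divided differences gives $(1-e^{-y})^d=y^dE(e^{-yV})$. Hence

$$E(e^{-zJ})\propto\int_0^\infty e^{-(b+z)y}(1-e^{-y})^dy^{-1-\sigma}dy=\Gamma(d-\sigma)\,E(b+z+V)^{-(d-\sigma)}.$$

Now $V\in\mathcal D_{d+1}\subset\mathcal D_{d-\sigma}$. Let $\alpha$ be its parameter of mass $d-\sigma$, which is supported in $[0,d]$. Analytic continuation of (2) gives

$$E(e^{-zJ})=\exp\Big\{-\int\log\Big(1+\frac z{b+x}\Big)\alpha(dx)\Big\}.$$

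So $J$ is infinitely divisible without drift, with Lévy density $y^{-1}\int e^{-(b+x)y}\alpha(dx)$. This is a mixture of gamma Lévy densities with rates at least $b$, and its image is of order $b$.

The posterior therefore satisfies (1). Its measures $\rho_{s,t}$ are all of order $\tau$, and they are of order $\tau+Y(T)$ when $t\le T$. Theorem 1 and Remark 1 complete the proof. □

*Proof of Proposition* 4. At time $t$, the continuous part of the posterior has hazard Lévy measure $\kappa_{b,1}$, with $b=\beta(t)+Y(t)$. The fixed jump at a time with $d$ exact observations has density proportional to $(1-e^{-y})^{d-1}e^{-by}$. It is a sum of independent exponential variables with rates $b,\ldots,b+d-1$. Its Lévy density is $y^{-1}\sum_{j=0}^{d-1}e^{-(b+j)y}$, whose image is of order $b$. Parts (i) and (ii) follow from Theorem 1 and Remark 1, the prior being the case of no data.

For (iii), merge $(T,\infty)$ into a single point. An observation censored after $T$ then acts as an exact observation at that point, and none is censored in $(c,T]$. By conjugacy, the posterior law of the merged $F_c$ is Dirichlet with total mass $\theta=\gamma(c,\infty)+Y(c)$. Thus $\int g\,dF_c\in\mathcal D_\theta$. For $t\le c$ we have $\beta(t)+Y(t)\ge\theta$, so Remark 1 applies on $(0,c]$. □
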